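# Policy Iteration Can Visit Every Policy of a Multi-action MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) never repeats a policy, so it evaluates at most $k^n$ policies on a Markov Decision Problem (MDP) with $n$ states and $k$ actions. This bound is known to be attained for $k=2$. Ashutosh et al. (2020) asked whether it can be attained for $k\ge3$. We show that for every $n\ge 2$ there is an $n$-state, $3$-action MDP on which PI visits all $3^n$ policies, even if every switch must be to an action of maximum $Q$-value. More generally, for every $k\ge3$, PI can visit every policy of an MDP in which one state has three actions and all the others have $k$. When all states have $k$ actions, we obtain a trajectory of length $(1-O(1/k))k^n$, uniformly in $n$.

## I. Introduction

A Markov Decision Problem (MDP) [3] consists of a set of states, a set of actions at each state, transition probabilities $T(s,a,s')$, and rewards $R(s,a)$. We consider MDPs with non-terminal states $s_1,\dots,s_n$ and one terminal state, which is reached with probability $1$ whichever actions are taken. A *policy* $\pi$ picks one action at each non-terminal state. Its *value* $V^\pi(s)$ is the expected total reward collected from state $s$. Appendix B carries our results over to discounted rewards.

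Policy Iteration (PI) [2] searches for an optimal policy by repeatedly replacing actions with better ones. Values increase in every iteration, so the number of policies bounds the length of every trajectory. It is natural to ask whether MDPs have any further structure that forces PI to skip a policy.

With two actions per state they do not [4]. For $k\ge3$ actions, Ashutosh et al. [1] constructed a trajectory of length $\Omega(k^{n/2})$. Their main open question was whether all $k^n$ policies can be visited, or whether a smaller upper bound holds for the entire PI family. They also left open the case of "max-Q" action selection, the choice usually made in practice.

We prove three results.

1. For all $n\ge2$ and $k\ge3$, PI can visit **every** policy of an MDP with one $3$-action state and $n-1$ states having $k$ actions. In particular, the worst case for $3$-action MDPs is **exactly $3^n$** (Theorem 7).
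2. All $3^n$ policies can be visited under index-based action selection, and also under max-Q action selection (Theorem 8).
3. With $k$ actions at every state, PI can visit a $1-2/k-O(k^{-3/2})$ fraction of the $k^n$ policies, for all $n\geq 2$ (Theorem 11).

Thus we answer the question of [1] exactly for $k=3$ and asymptotically for large $k$. We do not determine whether the last few policies can also be visited when each of $n\ge3$ states has $k\ge4$ actions.

Sections II and III cover notation and earlier work. Sections IV–VI prove the three results in turn, and Section VII concludes.

## II. Policy Iteration

**Policy improvement.** Let $Q^\pi(s,a)=R(s,a)+\sum_{s'}T(s,a,s')V^\pi(s')$. The *gain* of action $a$ at state $s$ is $Q^\pi(s,a)-V^\pi(s)$, and $a$ is *improving* if its gain is positive. An iteration of PI switches one or more states to improving actions. A *trajectory* is a sequence of policies produced by such iterations, and its length is the number of policies in it.

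Two policies are *neighbours* if they differ at exactly one state. A *path* is a sequence of distinct policies in which consecutive ones are neighbours. Along a path, it suffices to watch the value of one state.

**Lemma 1.** *Let $\pi'$ arise from $\pi$ by switching state $s$ to action $a$. If $V^{\pi'}(s_1)-V^\pi(s_1)$ is non-zero, the gain of $a$ under $\pi$ has the same sign. Hence a path along which the value of $s_1$ strictly increases is a trajectory.*

*Proof.* Let $G$ be the gain, and $T_{\pi'}$ the transition matrix of $\pi'$ on non-terminal states. Bellman's equations give $V^{\pi'}-V^\pi=G\,(I-T_{\pi'})^{-1}\mathbf 1_s$, where $\mathbf 1_s$ is the indicator vector of $s$. The matrix $(I-T_{\pi'})^{-1}=\sum_{i\ge0}T_{\pi'}^i$ is non-negative. ∎

**Switching rules.** A variant of PI selects states, and then an improving action at each selected state. Following [1], action selection is *index-based* if it takes the first improving action in a fixed ranking of the state's actions. It is *max-Q* if it takes an action of largest gain.

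We also use a memoryless variant, *Least-Improvement PI*. Among the improving neighbours of the current policy, it moves to one with the smallest value at $s_1$.

## III. Existing Lower Bounds

Trajectories through every policy were known in two cases. Melekopoglou and Condon [4] obtained one for $k=2$ and all $n$, in the spirit of the Klee–Minty cube [9]. Goenka et al. [5] obtained one for $n=2$ and all $k$. For general $n$ and $k$, Ashutosh et al. [1] gave the bound $\Omega(k^{n/2})$.

On *deterministic* MDPs, every trajectory has length at most $\mathrm{poly}(n,k)\,\alpha(k)^n$, where $\alpha(k)=\frac12\big(k-1+\sqrt{(k-1)^2+4}\big)<k$ [5]. Our results therefore require stochastic transitions. They also cannot hold for Howard's variant, which switches every improvable state. That variant can take exponentially many iterations [7], [8], but never more than $O(k^n/n)$ [6].

Policies are the vertices of a polytope that is combinatorially a product of simplices, and a trajectory through all of them is a monotone Hamiltonian path. Pfeifle and Ziegler [11] showed, for another class of polytopes, that such a path can be geometrically impossible even when the standard combinatorial conditions allow it.

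We use three classical devices. The "towers" below are deformed products in the sense of Amenta and Ziegler [10]. Their conversion to MDPs is a probabilistic form of the Charnes–Cooper transformation [12]. The rescaling of gains by self-loops in Section V is in the style of Schweitzer's data transformation [13].

## IV. A Trajectory through Every Policy

We add one state at a time. With two actions, one can traverse the old policies, switch the new state, and traverse them again in reverse. A third action would call for a second reversal. In our setting, however, old policies are compared by the heights of straight lines, and two lines cross only once.

We instead restart a traversal by passing through a special policy whose line is so steep that it falls from the top of the order to the bottom. Each new state uses up these special policies, and the main task is to create new ones. We do this with two actions whose lines are almost parallel to those of a second set of special policies. Exchanging the roles of these two actions also gives a second complete traversal, which takes the place of the reversal at the next level.

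### A. Construction of MDPs from Towers

Let $A_i$ be the action set of $s_i$, and let $X_i=A_1\times\dots\times A_i$. We call the elements of $X_i$ policies on $i$ states. Put $\omega_0=1$. Given functions $\omega_j$ on $X_j$ for $1\le j<i$, call $f:X_i\to\mathbb R$ *admissible* if it has the form

$$f(x)=\sum_{j=1}^{i}c(j,x_j)\,\omega_{j-1}(x_1,\dots,x_{j-1})\tag{1}$$

for real coefficients $c(j,a)$. A *tower* is a sequence $\omega_1,\dots,\omega_n$ in which every $\omega_i$ is admissible and strictly positive.

Every function on $X_1$ is admissible. The admissible functions on $X_{i+1}$ are those of the form $(x,a)\mapsto f(x)+c_a\omega_i(x)$, with $f$ admissible on $X_i$.

**Lemma 2 (Realisation).** *For every tower $\omega_1,\dots,\omega_n$ and every admissible $P$ on $X_n$, there is an MDP with action sets $A_1,\dots,A_n$ in which $V^x(s_1)=P(x)/\omega_n(x)$ for every policy $x$.*

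*Proof.* We first show that a positive admissible function has a representation (1) with non-negative coefficients. This is clear on $X_1$. Suppose $f(x)+c_a\omega_i(x)$ is positive, and let $c=\min_ac_a$. Rewrite the function as $(f+c\omega_i)(x)+(c_a-c)\omega_i(x)$. The first summand is positive, being the original function at a minimising action, so induction applies to it.

Let $c_i(j,a)\ge0$ be coefficients for $\omega_i$, and let $c_P(j,a)$ be coefficients for $P$. Write $s_{n+1}$ for the terminal state. For a small $\rho>0$, set

$$T(s_j,a,s_{i+1})=\rho^{\,i+1-j}c_i(j,a)\quad(j\le i\le n),\qquad R(s_j,a)=\rho^{\,n+1-j}c_P(j,a).$$

Choose $\rho$ so that these probabilities sum to less than $1$ for each state and action, and send the remaining probability to $s_1$.

A *round* starts at $s_1$ and ends on termination or on the next transition to $s_1$. It visits each state at most once. By induction on $i$, under policy $x$ it visits $s_{i+1}$ with probability

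$$\sum_{j\le i}\rho^{\,j-1}\omega_{j-1}\cdot\rho^{\,i+1-j}c_i(j,x_j)=\rho^{\,i}\omega_i .$$

So a round terminates with probability $\rho^n\omega_n(x)>0$, and its expected reward is $\rho^nP(x)$. Termination is therefore certain from every state, and

$$V^x(s_1)=\rho^nP(x)+\big(1-\rho^n\omega_n(x)\big)V^x(s_1).\qquad∎$$

### B. Policies as Lines

From now on, all numerical data depend on a parameter $N\to\infty$, while action sets and paths stay fixed. For positive quantities, $\alpha\ll\beta$ means $\alpha/\beta\to0$. Inequalities are asserted for all sufficiently large $N$. We fix $N$ only after all $n$ states have been added.

Take a tower on $i$ states, and write $X=X_i$ and $\omega=\omega_i$. Two admissible functions $P$ and $D$ give each policy $x\in X$ a *line*

$$g_x(t)=\frac{P(x)+tD(x)}{\omega(x)}.$$

By Lemma 2, there is an MDP with $V^x(s_1)=g_x(0)$ for all $x$.

**Definition 3 (Frame).** Let $p,q\ge1$. These data form a *frame of type $(q,p)$* if there are constants $K\ge\max(p,q)+1$ and $L\ge2K$, a number $W=(1+o(1))N$, and a partition of $X$ into $Z=\{z_1,\dots,z_q\}$, $H=\{h_1,\dots,h_p\}$ and a remainder $M$, such that:

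- **(F1)** $g_{z_j}(t)=w_j(\sigma_j-t)$, where $\sigma_j=j+o(1)$ and $w_j\gg N$.
- **(F2)** $g_{h_j}(t)=(W-e_j)(t-\theta_j)$, where $\theta_j=L-j+o(1)$ and $0<e_j\ll N^{-r}$ for every fixed $r$.
- **(F3)** For $x\in M$, the slope and intercept of $g_x$ are $O(1)$.

A path in $M$ is *forward* if, for each fixed $t<K$, the values $g_x(t)$ strictly increase along it. It is *backward* if they strictly increase along it for each fixed $t>L-K$. A backward path need not be the reverse of a forward one.

### C. Adding a State

Given a frame, we add a state with actions $1,\dots,\ell$, where $3\le\ell\le q+2$. Call $2,\dots,\ell-1$ the *middle* actions. Each action has a weight $W_a$ and a position $t_a$. Two of the positions depend on a new variable $u$.

| Action | Weight $W_a$ | Position $t_a$ |
|---|---|---|
| $1$ | $W+1$ | $u-K$ |
| middle action $a$ | any $W_a\gg N$ | $a-\frac12$ |
| $\ell$ | $W$ | $L-u$ |

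Define admissible functions $\omega',P',D'$ on $X\times\{1,\dots,\ell\}$ by

$$\omega'(x,a)=W_a\omega(x)-D(x),\qquad P'(x,a)+uD'(x,a)=P(x)+W_at_a\,\omega(x).$$

Every line $g_x$ has slope less than $W$, so $\omega'>0$ and we have a taller tower. We call the result an *extension* of the frame.

Write $F(x,a)=g'_{(x,a)}(u)$ for the value of a new line at $u$. By the definitions, $F(x,a)$ is the solution $t$ of

$$g_x(t)=W_a(t-t_a).\tag{2}$$

Equivalently,

$$F(x,a)=t_a+\frac{g_x(t_a)}{W_a-\operatorname{slope}(g_x)}.\tag{3}$$

**Lemma 4 (Regeneration).** *An extension is a frame of type $(p,p)$, with*

$$z'_j=(h_j,\ell),\qquad h'_j=(h_j,1),\qquad K'=K,\qquad L'=L+K,\qquad W'=W+1,$$

$$w'_j=\frac W{e_j},\qquad e'_j=\frac{(W+1)e_j}{1+e_j}.$$

*Proof.* Solving (2) gives

$$F(h_j,\ell)=\theta_j+\frac{W}{e_j}(L-u-\theta_j),\qquad F(h_j,1)=\theta_j+\frac{W+1}{1+e_j}(u-K-\theta_j).$$

As a function of $u$, the first has slope $-w'_j$ and root $L-\theta_j+o(1)=j+o(1)$. The second has slope $W'-e'_j$ and root $K+\theta_j+o(1)=L'-j+o(1)$. Also $w'_j\gg N$, and $e'_j\ll N^{-r}$ for every $r$. This proves (F1) and (F2).

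For (F3), fix $u$. If $x\in M$, or if $x\in H$ and $a$ is a middle action, then (3) gives $F(x,a)=t_a+o(1)$. If $x=z_j$, then $F(x,a)$ lies between $\sigma_j$ and $t_a$. So each remaining line is bounded at $u=0$ and at $u=1$, and hence has bounded coefficients. ∎

Forward paths of the extension concern $u<K$, and backward paths concern $u>L'-K=L$. We treat the two cases together by naming a *first* action $\mathsf f$ and a *last* action $\mathsf b$:

$$(\mathsf f,\mathsf b)=(1,\ell)\ \text{ if }u<K,\qquad(\mathsf f,\mathsf b)=(\ell,1)\ \text{ if }u>L.$$

In both cases $t_{\mathsf f}<0$ and $t_{\mathsf b}>L-K\ge q+1$, and both weights are $(1+o(1))N$.

**Lemma 5 (Order of the new policies).** *Fix $u<K$ or $u>L$.*

*(a) Along a forward path, $F(\cdot,\mathsf f)$ strictly increases and equals $t_{\mathsf f}+o(1)$. Along a backward path, $F(\cdot,\mathsf b)$ strictly increases and equals $t_{\mathsf b}+o(1)$.*

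*(b) Let $a$ be a middle action, and let $Z_a=\{z_j:w_j\ll W_a\}$. On $M\cup H\cup Z_a$ we have $F(\cdot,a)=a-\frac12+o(1)$. In increasing order of $F(\cdot,a)$, these policies fall into four groups:*

1. *the $z_j\in Z_a$ with $j<a$;*
2. *$h_1,\dots,h_p$, in this order;*
3. *the policies in $M$, with every forward path increasing;*
4. *the $z_j\in Z_a$ with $j\ge a$, with $z_i$ before $z_j$ whenever $w_i\ll w_j$.*

*(c) If $W_a\ll w_j$, then $F(z_j,a)=j+o(1)$. Among such actions, in increasing order of $F(z_j,\cdot)$, action $\mathsf f$ precedes $\mathsf b$, and $\mathsf b$ precedes every middle action $a>j$. For middle actions $a,a'>j$, action $a$ precedes $a'$ if $W_a\ll W_{a'}$.*

*Proof.* The limits in (a) and (b) follow from (3). To compare values, suppose that $g_x<g_y$ on a fixed closed interval $J$ with $t_a$ in its interior, and that $F(x,a)=t_a+o(1)$. The increasing function $W_a(t-t_a)-g_y(t)$ is then negative at $t=F(x,a)$. By (2), $F(x,a)<F(y,a)$. So it suffices to order the old lines on $J$.

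For (a), take $J\subset(-\infty,K)$ for $\mathsf f$, and $J\subset(L-K,\infty)$ for $\mathsf b$. The lines of the path are correctly ordered at both endpoints of $J$, and hence throughout $J$.

For (b), take $J=[a-\frac34,a-\frac14]\subset(-\infty,K)$. On $J$, the function $g_{z_j}$ has magnitude $\Theta(w_j)\gg N$. It is negative if $j<a$ and positive otherwise. Next, $g_{h_j}(t)=N(t-L+j+o(1))$ is negative, has magnitude $\Theta(N)$, and increases with $j$. Finally, the lines of $M$ are $O(1)$, and forward paths are ordered as in (a).

For (c), equation (2) gives

$$F(z_j,a)-\sigma_j=\frac{W_a(t_a-\sigma_j)}{W_a+w_j}=(1+o(1))\,\frac{W_a(t_a-j)}{w_j}.$$

This is negative for $\mathsf f$. For the other actions listed, it is positive and of order $W_a/w_j$. ∎

### D. A Complete Trajectory for PI

Call a sequence $(w_1,\dots,w_q)$ *staggered* if $w_1\ll w_q\ll w_{q-1}\ll\dots\ll w_2$. For $q=1$ there is no condition. Call a frame *complete* if it has policies $y_H,y_Z\in M$, possibly equal, such that:

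- **(C1)** Some forward path $\Phi$ from $y_H$ to $y_Z$ covers $M$, and some backward path $\Psi$ from $y_Z$ to $y_H$ covers $M$.
- **(C2)** The policies in $H\cup\{y_H\}$ are pairwise neighbours, as are those in $Z\cup\{y_Z\}$. Also, $z_1$ and $h_1$ are neighbours.
- **(C3)** Both $(w_1,\dots,w_q)$ and $(1/e_1,\dots,1/e_p)$ are staggered.

For a sequence $\Sigma$ of old policies, let $\Sigma\cdot a$ be the sequence obtained by appending action $a$ to each of them.

**Lemma 6 (Completeness is preserved).** *A complete frame of type $(q,p)$ has a complete extension with $\ell=q+2$ actions.*

*Proof.* By (C3), we can choose the middle weights so that

$$w_1\ll W_{q+1}\ll w_q\ll W_q\ll\dots\ll w_2\ll W_2.$$

For $q=1$ this means only $w_1\ll W_2$. For each middle action $a$ we then have $Z_a=\{z_1\}\cup\{z_a,\dots,z_q\}$. Define

$$\begin{aligned}
B_a&=(z_1,\ h_1,\dots,h_p,\ \Phi,\ z_q,z_{q-1},\dots,z_a)\cdot a&&(2\le a\le q+1),\\
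C_1&=(z_1,\mathsf f),(z_1,\mathsf b),\\
C_j&=(z_j,\mathsf f),(z_j,\mathsf b),(z_j,q+1),(z_j,q),\dots,(z_j,j+1)&&(2\le j\le q).
\end{aligned}$$

In $B_{q+1}$, nothing follows $\Phi$. Consider the concatenation

$$\Phi\cdot\mathsf f,\ \ C_1,\ \ B_2,\ \ C_2,\ \ B_3,\ \dots,\ C_q,\ \ B_{q+1},\ \ \Psi\cdot\mathsf b.\tag{4}$$

*The value $F$ increases along (4).* Within the pieces this is Lemma 5: part (a) for the first and last, part (b) for $B_a$, and part (c) for $C_j$. The successive pieces have limiting values

$$t_{\mathsf f}<1<\tfrac32<2<\dots<q<q+\tfrac12<t_{\mathsf b}.$$

*The sequence (4) is a path.* Each piece is a path by (C1) and (C2). The steps between pieces are as follows, and each changes one state:

- $(y_Z,\mathsf f)\to(z_1,\mathsf f)$ and $(z_1,\mathsf b)\to(z_1,2)$;
- $(z_j,j)\to(z_j,\mathsf f)$ and $(z_j,j+1)\to(z_1,j+1)$, for $2\le j\le q$;
- $(y_Z,q+1)\to(y_Z,\mathsf b)$.

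*The sequence (4) covers the new set $M'$.* Policies in $M$ occur with every action, and so does $z_1$. For $j\ge2$, policy $z_j$ occurs with actions $2,\dots,j$ in the pieces $B_a$, and with all other actions in $C_j$. Policies in $H$ occur with exactly the middle actions. What is left is $H\times\{1,\ell\}=H'\cup Z'$.

Put $y'_H=(y_H,1)$ and $y'_Z=(y_H,\ell)$. The path (4) runs from $(y_H,\mathsf f)$ to $(y_H,\mathsf b)$. With $\mathsf f=1$ it is the forward path required by (C1), and with $\mathsf f=\ell$ it is the backward path.

For (C2), note that $H'\cup\{y'_H\}$ and $Z'\cup\{y'_Z\}$ are both copies of $H\cup\{y_H\}$, and that $z'_1$ and $h'_1$ differ only at the new state. Condition (C3) follows from the formulas for $w'_j$ and $e'_j$ in Lemma 4. ∎

**Theorem 7 (Every policy is visited).** *Let $n\ge2$ and $k,\ell\ge3$. There is an $n$-state MDP in which $s_1$ has $k+\ell-3$ actions, $s_2$ has $\ell$ actions, and every other state has $k$ actions, on which Least-Improvement PI, suitably initialised, visits every policy.*

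*In particular, $\ell=3$ gives a trajectory through all $3k^{n-1}$ policies, and $k=\ell=3$ gives a trajectory through all $3^n$ policies of a $3$-action MDP.*

*Proof.* Put $q=\ell-2$, $p=k-2$, $K=\max(p,q)+1$, $L=2K$ and $W=N$. Give $s_1$ the $k+\ell-3$ actions $z_1,\dots,z_q,h_1,\dots,h_p,m$, and let $\omega_1=1$.

On one state the lines can be chosen freely. Take $g_m=0$, and take any lines satisfying (F1), (F2) and (C3) for the other actions. For example, $w_j$ and $1/e_j$ can be suitable powers of $2^N$. With $y_H=y_Z=m$ and $\Phi=\Psi=(m)$, this frame is complete.

Apply Lemma 6 a total of $n-1$ times. The first application adds a state with $\ell$ actions. From then on the type is $(p,p)$, so each application adds a state with $k$ actions.

In the final frame, $g_x(0)$ strictly increases along

$$h_1,\dots,h_p,\ \ \Phi,\ \ z_1,z_p,z_{p-1},\dots,z_2,$$

by (F1)–(F3), (C1) and (C3). This sequence contains every policy, and it is a path by (C2). Fix $N$ large enough. Lemmas 2 and 1 give an MDP on which this path is a trajectory. The successor of each policy has the next larger value at $s_1$, so Least-Improvement PI follows it. ∎

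Appendix A lists the trajectories for $k=3$ and $n=2,3$.

## V. Index-based and Max-Q Action Selection

With three actions per state, the trajectory needs no unusual choice of actions.

**Theorem 8.** *For every $n\ge2$, there is an $n$-state, $3$-action MDP on which a variant of PI with index-based action selection visits all $3^n$ policies. The same holds for max-Q action selection.*

*Proof.* Take $p=q=1$ above, and write $h=h_1$ and $z=z_1$. Rank the actions of $s_1$ in the order $h,m,z$, and those of every other state in the order $1,3,2$.

Consider a list of all policies, and a step $x\to y$ in it that switches one state. Call the step *orderly* if every action ranked ahead of the new one, when substituted into $x$ at that state, gives $x$ itself or an earlier policy. By Lemma 1, the improving actions in the final MDP are exactly those that lead to later policies. So an orderly step of the final list agrees with index-based selection.

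We prove three claims by induction on the number of states.

1. Every step of the list $(h,\Phi,z)$ is orderly.
2. Every step of the list $(z,\Psi,h)$, except possibly the first, is orderly.
3. The switch from $z$ to $h$ is to a first-ranked action.

For one state the lists are $(h,m,z)$ and $(z,m,h)$, and the claims hold. By (4), both lists of the extension have the form

$$(h,\Phi,z)\cdot\mathsf f,\quad(z,\mathsf b),\quad(z,h,\Phi)\cdot2,\quad(\Psi,h)\cdot\mathsf b.\tag{5}$$

Whether a step at an old state is orderly depends only on the policies that share its action at the new state. Under $\mathsf f$ these appear as $(h,\Phi,z)$, and claim 1 applies. Under $\mathsf b$ they appear as $(z,\Psi,h)$, whose first step is not a step of (5), so claim 2 applies. Under action $2$ they appear as $(z,h,\Phi)$. Here the first step is orderly by claim 3. The others are orderly by claim 1, since moving $z$ to the front cannot spoil them.

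There are three steps at the new state. For $(z,\mathsf f)\to(z,\mathsf b)$, only $\mathsf f$ can be ranked ahead of $\mathsf b$. For $(z,\mathsf b)\to(z,2)$, the policy $(z,\mathsf f)$ is earlier. For $(y_Z,2)\to(y_Z,\mathsf b)$, the policy $(y_Z,\mathsf f)$ is earlier. Finally, the switch from $z'=(h,3)$ to $h'=(h,1)$ is to the first-ranked action. This completes the induction.

The required variant selects the state that Least-Improvement PI would switch, and applies index-based selection there.

For max-Q selection, take a small $\lambda>0$ and modify each action of rank $r\in\{1,2,3\}$. Multiply its reward and transition probabilities by $\lambda^r$, and add probability $1-\lambda^r$ of remaining in the same state. Bellman's equations keep the same solutions, while the gain of the action is multiplied by $\lambda^r$. There are finitely many policies, so for small enough $\lambda$ the first-ranked improving action always has strictly the largest gain. ∎

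The last paragraph works for any number of actions. It therefore also transfers the index-based lower bounds of [1] to max-Q selection.

## VI. MDPs with $k$ Actions at Every State

In Theorem 7, only the first two states keep us from having $k$ actions everywhere. We now start from a two-state frame with $k$ actions at each state, at the cost of skipping a few policies.

Call a frame of type $(p,p)$ *$\Lambda$-long* if it has policies $y_H(j),y_Z(j)\in M$, for $1\le j\le p$, such that:

- for each $j$, the sequence $y_Z(j),z_j,h_j,y_H(j)$ has consecutive terms that are neighbours;
- for all $i,j$, there is a forward path $\Phi_{ij}$ from $y_H(i)$ to $y_Z(j)$ and a backward path $\Psi_{ij}$ from $y_Z(i)$ to $y_H(j)$, each of length at least $\Lambda$.

**Lemma 9.** *If $3\le k\le p+2$, a $\Lambda$-long frame has a $k\Lambda$-long extension with $k$ actions.*

*Proof.* Choose every middle weight $W_a\gg\max_jw_j$, so that $Z_a=Z$. Given $i$ and $j$, concatenate the pieces

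$$\begin{aligned}
&(\Phi_{i1},z_1)\cdot\mathsf f,\\
&(z_{a-1},h_{a-1},\Phi_{a-1,a},z_a)\cdot a\qquad\text{for }a=2,\dots,k-2,\\
&(z_{k-2},h_{k-2},\Phi_{k-2,1})\cdot(k-1),\\
&\Psi_{1j}\cdot\mathsf b.
\end{aligned}$$

This is a path in $M'$ of length at least $k\Lambda$, from $(y_H(i),\mathsf f)$ to $(y_H(j),\mathsf b)$. By Lemma 5, $F$ increases along it: the limiting values are $t_{\mathsf f},1,\frac32,\frac52,\dots,k-\frac32,t_{\mathsf b}$, and parts (a) and (b) order the policies that share a limit.

Set $y'_H(j)=(y_H(j),1)$ and $y'_Z(j)=(y_H(j),k)$. These are neighbours of $h'_j$ and $z'_j$, respectively, which are neighbours of each other. The choices $\mathsf f=1$ and $\mathsf f=k$ give the forward and backward paths. ∎

**Lemma 10.** *Let $k\ge3$ and $d=\lceil\sqrt{(k-2)/2}\,\rceil$. There is a $(k^2-4d^2-4d+2)$-long frame on two $k$-action states, with $p=2d^2\ge k-2$.*

*Proof.* Note that $2d<k$. Put $K=p+1$, $L=3K$, $W=N$, $\nu=2(k-2d)$ and $\kappa=L/2-t$. Call the actions of $s_1$ *rows* and those of $s_2$ *columns*. Give each action a mass $\mu$ and a function $r$ of $t$, as follows.

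| Action | $\mu$ | $r$ |
|---|---|---|
| light column $c$, for $1\le c\le2d$ | $0$ | $c$ |
| light row $\zeta_i$, for $0\le i<d$ | $N^{-2}$ | $2di-t$ |
| light row $\eta_i$, for $0\le i<d$ | $1/(N-2^{-N})$ | $2di+t-L$ |
| heavy action $v_i$, for $1\le i\le\nu$ | $16^{\nu+1-i}$ | $i\,\kappa\,\mu(v_i)$ |

Here $v_i$ is a row for odd $i$ and a column for even $i$. Take $\omega_1=1$, so that every sum of a row function and a column function is admissible. Set

$$\omega_2(x)=\mu(x_1)+\mu(x_2),\qquad g_x=\frac{r(x_1)+r(x_2)}{\omega_2(x)}.$$

For $j=2di+c$, let $z_j=(\zeta_i,c)$ and $h_j=(\eta_i,c)$. Then $g_{z_j}=N^2(j-t)$ and $g_{h_j}=(N-2^{-N})(t-L+j)$. The other $k^2-4d^2$ policies each contain a heavy action, and so satisfy (F3). Hence we have a frame.

Let *block $i$* consist of the policies whose heaviest action is $v_i$. Fix $t<K$ or $t>2K$. Then $|\kappa|>K/2$, and every light action has $|r|\le6|\kappa|$. If a policy $x$ in block $i$ has $y$ as its other action, then

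$$\frac{g_x}{\kappa}-i=\frac{r(y)/\kappa-i\mu(y)}{\mu(v_i)+\mu(y)}.$$

For light $y$, this has absolute value at most $7/\mu(v_i)<\frac12$. For $y=v_j$ with $j>i$, it equals $(j-i)/(16^{j-i}+1)$, which decreases with $j$ and lies in $[8/\mu(v_i),\frac12)$.

So $g_x/\kappa$ puts the blocks in the order $1,\dots,\nu$. Within a block, the policies with a light action come first. For $i<\nu$, the last policy of block $i$ contains $v_{i+1}$, and is therefore a neighbour of every policy in block $i+1$. Policies within a block are pairwise neighbours.

For light $y$ we also have $g_x=i\kappa+r(y)/\mu(v_i)+o(1)$. Within a block, these policies are therefore ordered by $r(y)$. This order is strict, and is constant on each of the two ranges of $t$. Indeed, all $\eta$-rows precede all $\zeta$-rows for $t<K$, and follow them for $t>2K$.

Sorting $M$ by $g_x(t)$ thus gives a forward path through blocks $1,\dots,\nu$ when $t<K$, and a backward path through blocks $\nu,\dots,1$ when $t>2K$.

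Let $y_H(j)$ consist of row $v_1$ and the column of $h_j$. Let $y_Z(j)$ consist of the row of $z_j$ and column $v_\nu$. To obtain prescribed endpoints, delete the other $2d-1$ policies with a light action from each of blocks $1$ and $\nu$. The remaining path has length $k^2-4d^2-2(2d-1)$. ∎

Apply Lemma 9 to this frame $n-2$ times, and take a forward path at $t=0$. Lemmas 2 and 1 turn it into a trajectory. Since $4d^2+4d=2k+O(\sqrt k)$, we obtain the following.

**Theorem 11.** *Let $n\ge2$, $k\ge3$ and $d=\lceil\sqrt{(k-2)/2}\,\rceil$. There is an $n$-state, $k$-action MDP with a PI trajectory of length at least*

$$(k^2-4d^2-4d+2)\,k^{n-2}=\Big(1-\frac2k-O(k^{-3/2})\Big)k^n,$$

*where the implied constant is absolute.*

## VII. Conclusion and Future Work

For $3$-action MDPs, counting policies gives the exact worst case of the PI family, even under max-Q action selection. For larger $k$, an upper bound valid for all variants can improve on $k^n$ by at most a factor of $1-O(1/k)$, however many states there are. The MDPs of Theorems 7 and 11 are also structurally simple, in that every cycle passes through the single state $s_1$.

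Two questions remain. The first is whether every policy can be visited when all states have the same number $k\ge4$ of actions. By Lemma 6, a single complete frame of type $(k-2,k-2)$ on some number of $k$-action states would give a positive answer for all larger $n$. The second concerns numerical size. Our MDPs use widely separated scales, and we have not determined how small their rewards and expected times to termination can be made.

## References

[1] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. In *Proc. CDC 2020*. arXiv:2009.07842.

[2] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[3] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[4] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6:188–192, 1994.

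[5] R. Goenka, E. Gupta, S. Khyalia, P. Agarwal, M. S. Wajid, and S. Kalyanakrishnan. Upper bounds for all and max-gain policy iteration algorithms on deterministic MDPs. arXiv:2211.15602.

[6] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI 1999*, pages 401–408.

[7] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP 2010*, pages 551–562.

[8] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[10] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[11] J. Pfeifle and G. M. Ziegler. On the monotone upper bound problem. *Experimental Mathematics*, 13:1–11, 2004.

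[12] A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9:181–186, 1962.

[13] P. J. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *Journal of Mathematical Analysis and Applications*, 34:495–501, 1971.

## Appendix

### A. Trajectories for Three Actions

We write a policy as the string of its actions, beginning with the action $h$, $m$ or $z$ at $s_1$. For $n=2$, formula (5) gives

```
h1  m1  z1  z3  z2  h2  m2  m3  h3
```

For $n=3$, the four pieces of (5), one per line, are

```
h11 m11 z11 z31 z21 h21 m21 m31 h31
h33
h32 h12 m12 z12 z32 z22 h22 m22 m32
m33 z33 z13 z23 h23 m23 m13 h13
```

The last line follows the backward path on the first two states. It is the forward path with actions $1$ and $3$ of $s_2$ exchanged.

### B. Discounted Rewards

Every policy of our MDPs terminates with probability $1$. Hence the discounted value function $(I-\gamma T_\pi)^{-1}R_\pi$, and with it every gain, is continuous in the discount factor $\gamma$ at $\gamma=1$.

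Each of our theorems rests on finitely many strict inequalities between values or gains. In Theorems 7 and 8, all policies have distinct values at $s_1$, so by Lemma 1 no action other than the current one has zero gain. The same trajectories therefore arise, under the same switching rules, for every $\gamma<1$ sufficiently close to $1$.
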